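# The Minimax Regret of Risk-Averse Online Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a risk-averse agent in a repeated convex game. In each of $T$ episodes it sees only $n$ samples of its own cost, and its opponents may behave arbitrarily. Existing algorithms for this model guarantee regret $\tilde O(T/n^{1/4})$ in the conditional value at risk (CVaR). We show that the minimax regret at risk level $\alpha\le 1/2$ is

$$\Theta\left(T\min\left\{1,\ \frac{1}{\sqrt{\alpha}\,\min\{n,\sqrt{n\ln T}\}}\right\}\right),$$

with universal constants, up to an additive $\tilde O(\sqrt T)$ term that does not depend on $\alpha$ or $n$. The optimal algorithm replaces CVaR by a nearby coherent risk measure that can be estimated without bias. The result extends to arbitrary sampling schedules and to a broad class of spectral risk measures. We also find the optimal rate for costs whose density is bounded below. Finally, against oblivious opponents and in fixed dimension, we characterize the minimax regret of every law-invariant coherent risk measure up to one logarithmic factor.

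## I. Introduction

In an online convex game, agents repeatedly choose actions and incur costs that depend on the choices of all of them. An agent has no regret if, in the long run, it does as well as its best fixed action, whatever the others do. When rare large losses matter, as in finance or routing, the expected cost is often replaced by a risk measure such as CVaR.

For a single agent in a stationary environment, the variational formula of Rockafellar and Uryasev [3] turns CVaR minimization into a risk-neutral problem with one more variable, and bandit algorithms follow [4]. In a game, the best value of that variable changes with the unobserved actions of the opponents, so the reduction fails.

Wang, Shen and Zavlanos [2] therefore let the agents hold their actions for about $T^a$ samples per episode, with $0<a<1$, and proved regret $\tilde O(T^{1-a/4})$. Our starting point is the work of Wang et al. [1], who reuse the whole history of samples through momentum. Their method converges faster in experiments, but their bound is the same. Later work treats Nash equilibria under gradient feedback [5], slowly varying distributions [6] and distributed optimization [7]. To our knowledge, the basic questions have remained open. How many samples per episode does no-regret learning need? What is the optimal regret? How much can past samples help?

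We answer these questions for arbitrary opponents. If episode $t$ has $n_t$ samples, the answers depend on

$$k_t=\min\{n_t,\sqrt{n_t\ln T}\}.\tag{1}$$

- The minimax CVaR regret is $\sum_t\min\{1-\alpha,\ k_t^{-1}\sqrt{(1-\alpha)/\alpha}\}$, up to universal constants and an additive $\tilde O(\sqrt T)$ (Theorems 1 and 2). For the schedule of [1], [2], it is $\Theta(T^{1-a/2}/\sqrt{\ln T})$.
- If the cost density is bounded below, the same algorithm achieves $O(T^{1-a}/\ln T)+\tilde O(\sqrt T)$, and the first term is optimal (Theorems 1 and 3).
- For every law-invariant coherent risk measure, the regret against oblivious opponents is determined by a Hellinger modulus (Theorem 4).

Levy et al. [8] showed that the mean of the empirical CVaR is a convex surrogate whose worst-case bias has order $\min\{1,(\alpha n)^{-1/2}\}$. Combined with a modern bandit algorithm [9], this already gives regret $O(T/\sqrt{\alpha n})+\tilde O(\sqrt T)$. Our results show that this rate is not optimal. The effective sample size can be raised from $n$ to $n\min\{n,\ln T\}$, and no use of the history can raise it further.

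Several of our tools have earlier sources. Polynomial approximation and moment matching are standard in functional estimation [10], [11]. The scale (1) arises in estimating binomial mixtures [12], [13], and [14], [15] treat related estimation problems. Online learning adds two requirements: the approximation must preserve convexity in the action, and the estimator must have a small range. We meet them using spherical convolution, as in [16], and the genuine Bernstein–Durrmeyer operator [17]. Positive polynomial operators with the same order of approximation as ours are due to Gavrea [18]. Theorem 4 combines the modulus of Donoho and Liu [19] with the information-theoretic method of [20], [21], [22]. The role of mixtures in adversarial learning is developed in [23].

Section II defines the problem and Section III collects preliminary results. Section IV presents the algorithm, and Section V proves the lower bounds. Section VI treats general risk measures, Section VII gives examples, and Section VIII concludes.

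## II. Problem Definition

We fix one agent. Its action $x$ lies in a known convex body $\mathcal X\subset\mathbb R^d$. The joint action of the other agents is $w\in\mathcal W$. The agent's cost is $J(x,w,\xi)$, where $\xi$ is random.

**Assumption 1.** The cost $J$ takes values in $[0,1]$ and is convex in $x$ for every $(w,\xi)$.

Costs bounded by $U$ in absolute value are covered by rescaling, which multiplies the regret by $2U$.

A *distortion* is a continuous, concave, nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines the spectral risk of a cost $Y\in[0,1]$,

$$\rho_g[Y]=\int_0^1 g(\mathbb P\{Y>y\})\,dy.$$

CVaR at level $\alpha\in(0,1]$ corresponds to $g_\alpha(s)=\min\{1,s/\alpha\}$. Every $\rho_g$ is law-invariant and *coherent*, meaning monotone, convex, positively homogeneous and translation equivariant [24]. These properties immediately give the following lemma.

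**Lemma 1.** Let Assumption 1 hold and let $\rho$ be coherent. Then $C(x,w):=\rho[J(x,w,\xi)]$ is convex in $x$ and takes values in $[0,1]$.

The horizon $T\ge3$ and the sample sizes $n_1,\dots,n_T\ge1$ are known. In episode $t$, the agent and its opponents simultaneously choose $x_t$ and $w_t$. The agent then observes only $J(x_t,w_t,\xi_{t,j})$ for $j\le n_t$, where the $\xi_{t,j}$ are fresh independent copies of $\xi$. The opponents may randomize and may use the entire past, so self-play is included. They are *oblivious* if their actions are drawn before the game begins.

As in [1], the regret is

$$R(T)=\sum_{t=1}^T C(x_t,w_t)-\inf_{x\in\mathcal X}\sum_{t=1}^T C(x,w_t).$$

The minimax regret $R^*(T)$ is the infimum over algorithms of the supremum of $\mathbb E R(T)$ over all opponents and all games satisfying Assumption 1. We write $R^*_{\rm obl}(T)$ when the opponents must be oblivious.

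Our upper bounds do not need the next two assumptions, which are made in [1]. We will show that they do not improve the minimax rate.

**Assumption 2.** For every $\xi$, the cost $J$ is $L_0$-Lipschitz in $(x,w)$.

**Assumption 3.** For every $y$, the probability $\mathbb P\{J(x,w,\xi)\le y\}$ is $C_0$-Lipschitz in $(x,w)$.

The following assumption, used in [8], does improve it. It holds when the cost is supported on an interval and has density at least $1/\lambda$ there.

**Assumption 4.** For every $(x,w)$, the quantile function of $J(x,w,\xi)$ is $\lambda$-Lipschitz.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

## III. Preliminary Results

We use a risk-neutral bandit algorithm as a subroutine. The next lemma is the main theorem of Bakhtiari, Jamieson, Lattimore and Ratliff, with their affine preprocessing, specialized to bounded observations.

**Lemma 2 ([9]).** For every horizon $T'$ and $\delta\in(0,1/2)$ there is an algorithm $\mathcal A$ with the following property. Suppose that an adaptive adversary chooses convex losses $f_t:\mathcal X\to[0,1]$, and that $\mathcal A$ observes a number in $[0,1]$ with conditional mean $f_t(x_t)$. Then, with probability at least $1-\delta$,

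$$\sum_{t\le T'}f_t(x_t)-\inf_x\sum_{t\le T'}f_t(x)\lesssim d^{3/2}\ln^{11/2}(100dT'/\delta)\sqrt{T'}.$$

For functions on $[0,1]$, let $\|\cdot\|$ be the supremum norm. Let $\Pi_m$ be the polynomials of degree at most $m$, and let $E_m(f)=\min_{P\in\Pi_m}\|f-P\|$. Define

$$Df(s)=-s(1-s)f''(s),\qquad \kappa_f(k)=\inf_{\psi\in C^2[0,1]}\big(\|f-\psi\|+k^{-2}\|D\psi\|\big).$$

This is the Ditzian–Totik $K$-functional [25]. By density, the infimum may be taken over polynomials. For $L\ge1$ we have $\kappa_f(Lk)\le\kappa_f(k)\le L^2\kappa_f(Lk)$, and $\kappa_g\le1$ for every distortion $g$.

Let $\mathcal L_j$ be the Legendre polynomials. Put $\ell_j(s)=\mathcal L_j(1-2s)$, $\phi_0=1$ and $\phi_q(s)=\int_0^s\ell_{q-1}$. In particular, $\phi_1=s$ and $\phi_2=s(1-s)$.

**Lemma 3.**

1. If $P\in\Pi_m$, then $\|DP\|\le2m^2\|P\|$.
2. We have $D\phi_q=q(q-1)\phi_q$. The $\phi_q$ with $q\ge2$ vanish at $0$ and $1$ and are orthogonal for $\langle f,\psi\rangle=\int_0^1 \frac{f\psi}{s(1-s)}\,ds$.
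3. For continuous $f$ there are probability measures $\pi_0,\pi_1$, supported on at most $K+2$ points in total, whose first $K$ moments agree and which satisfy $\int f\,d(\pi_1-\pi_0)=2E_K(f)$.

*Proof.* These facts are classical; see [26]. For the first, write $P(s)=p(y)$ with $y=1-2s=\cos\theta$. Then $-DP=\frac{d^2}{d\theta^2}p(\cos\theta)+yp'(y)$, and the Bernstein and Markov inequalities bound each term by $m^2\|P\|$. The second follows by integrating Legendre's equation and using $\langle D\phi_q,\phi_r\rangle=\int\ell_{q-1}\ell_{r-1}$. The third is the dual form of Chebyshev's alternation theorem. ∎

**Lemma 4.** For $k\ge1$ and $\alpha\in(0,1]$,

$$\kappa_{g_\alpha}(k)\asymp\min\Big\{1-\alpha,\ \frac1k\sqrt{\frac{1-\alpha}{\alpha}}\Big\}.$$

*Proof.* The case $\alpha=1$ is trivial. Otherwise put $v=\alpha(1-\alpha)$ and $h=\frac12\min\{v,\sqrt v/k\}$, so that the right side equals $2h/\alpha$. On $[\alpha-h,\alpha+h]$ we have $v/2\le s(1-s)\le3v/2$.

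The second difference at $\alpha$ with step $h$ gives, for every $\psi$,

$$h/\alpha\le4\|g_\alpha-\psi\|+(2h^2/v)\|D\psi\|.$$

Since $2h^2/v\le k^{-2}$, this proves the lower bound.

For the upper bound, $\psi(s)=s$ gives $1-\alpha$. If $h=\sqrt v/(2k)$, let $\psi$ be the convolution of $\min\{1,s/\alpha\}$ with the triangular density on $[-h,h]$. Then $\|g_\alpha-\psi\|\le h/\alpha$ and $k^{-2}\|D\psi\|\le 3v/(2\alpha hk^2)=6h/\alpha$. ∎

## IV. A Polynomial Distortion Method

The method replaces $g$ by a polynomial $P$ that is itself a distortion. Then $\rho_P$ is convex in the action by Lemma 1. It also has an unbiased estimator, because a polynomial of degree at most $n$ in a probability can be estimated without bias from $n$ samples.

We first define the polynomial. For $m\ge2$, let $r=\lfloor(m+2)/4\rfloor$ and let $W$ be the polynomial determined by

$$W(-1)=0,\qquad \int_{-1}^1W=2,\qquad W'(\cos\theta)\propto\Big(\frac{\sin(r\theta/2)}{\sin(\theta/2)}\Big)^8 .$$

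For $m=1$, let $W=1$. In both cases $W\in\Pi_{m-1}$ is nonnegative and nondecreasing on $[-1,1]$. With $\tau_j=\frac12\int_{-1}^1W\mathcal L_j$, define

$$Af=\sum_{j<m}(2j+1)\tau_j\,\ell_j\int_0^1\ell_jf,\qquad V_mf(s)=f(0)+\int_0^sA(f').$$

The operator $V_m$ maps absolutely continuous functions, including all continuous concave functions, into $\Pi_m$. We write $b_{n,j}(s)=\binom njs^j(1-s)^{n-j}$.

> **Algorithm 1: Risk-averse learning with a polynomial distortion**
>
> Before the game:
> 1. For each $t$, set $m_t=\max\{1,\lfloor k_t/6\rfloor\}$ and expand $P_t=V_{m_t}g=\sum_{j=0}^{n_t}u_{t,j}b_{n_t,j}$.
> 2. Set $\Delta_t=\max_j{\rm dist}(u_{t,j},[0,1])$. Let $B_t$ be the least power of two that is at least $1+2\Delta_t$.
> 3. For each value $B$ that occurs, start a copy $\mathcal A_B$ of $\mathcal A$ with horizon $T_B=|\{t:B_t=B\}|$ and $\delta=\gamma/T$.
>
> In episode $t$:
>
> 4. Play the action $x_t$ proposed by $\mathcal A_{B_t}$. Sort the observed costs as $Y_{(1)}\ge\dots\ge Y_{(n_t)}$.
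> 5. Compute $\hat C_t=\sum_{j=1}^{n_t}(u_{t,j}-u_{t,j-1})Y_{(j)}$ and return $(\hat C_t+\Delta_t)/B_t$ to $\mathcal A_{B_t}$.

The weights in step 5 may be negative. Only the mean of $\hat C_t$ needs to be convex in the action. The first lemma controls the shape and accuracy of $P_t$.

**Lemma 5.** Let $f$ be absolutely continuous and let $g$ be a distortion.

1. If $f$ is concave, then $V_mf$ is concave and $V_mf\le f$. Moreover, $V_mg$ is a distortion.
2. $\|f-V_mf\|+m^{-2}\|DV_mf\|\lesssim\kappa_f(m)$.
3. $\int_0^1(g-V_mg)\lesssim m^{-2}$.

*Proof.* Write $V=V_m$ and note that $\tau_0=1$. For $m\ge2$, integration by parts and the substitution $y=\cos\theta$ give

$$1-\tau_1=\frac{\int(1-y)^2W'(y)\,dy}{2\int(1-y)W'(y)\,dy}\lesssim\frac{\int_0^\pi\theta^5\min\{r,\pi/\theta\}^8\,d\theta}{\int_0^{1/r}\theta^3r^8\,d\theta}\lesssim m^{-2}.\tag{2}$$

The final bound is trivial for $m=1$.

*Shape.* Let $d\mathbf v$ be the uniform probability measure on the unit sphere of $\mathbb R^3$. Under it, $s(\mathbf v)=(1-\mathbf v_3)/2$ is uniform on $[0,1]$. The addition theorem for Legendre polynomials gives

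$$Af(s(\mathbf u))=\int W(\mathbf u\cdot\mathbf v)f(s(\mathbf v))\,d\mathbf v.$$

Hence $A$ is symmetric and preserves nonnegativity, constants and integrals.

It also preserves nonincreasing functions. To see this, let $s(\mathbf u)<s(\mathbf u')$, and let $\mathbf v\mapsto\mathbf v^*$ be the reflection that exchanges $\mathbf u$ and $\mathbf u'$. On the hemisphere $\mathbf v\cdot(\mathbf u-\mathbf u')>0$ we have $W(\mathbf u\cdot\mathbf v)\ge W(\mathbf u'\cdot\mathbf v)$ and $s(\mathbf v)<s(\mathbf v^*)$. The difference $Af(s(\mathbf u))-Af(s(\mathbf u'))$ is the integral over this hemisphere of

$$\big[W(\mathbf u\cdot\mathbf v)-W(\mathbf u'\cdot\mathbf v)\big]\big[f(s(\mathbf v))-f(s(\mathbf v^*))\big],$$

which is nonnegative when $f$ is nonincreasing. Applying these facts to derivatives shows that $V$ preserves concavity and maps distortions to distortions.

The function $A\mathbf 1_{[0,s]}$ is continuous, nonincreasing and $[0,1]$-valued. On $[0,1)$ it is therefore the survival function of a random variable $Z_s\in[0,1]$. By the symmetry of $A$,

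$$Vf(s)=f(0)+\int_0^1f'\,A\mathbf 1_{[0,s]}=\mathbb Ef(Z_s).$$

Thus $V$ is a contraction. Also $V\phi_0=\phi_0$ and $V\phi_q=\tau_{q-1}\phi_q$ for $q\ge1$, so $V$ commutes with $D$ on polynomials. The cases $q=1,2$ give $\mathbb EZ_s=s$ and ${\rm Var}\,Z_s=(1-\tau_1)s(1-s)$. Jensen's inequality completes part 1.

*Accuracy.* For a polynomial $\psi$ and $0<s<1$, Taylor's formula gives

$$|\psi(z)-\psi(s)-\psi'(s)(z-s)|\le\|D\psi\|\int_s^z\frac{z-y}{y(1-y)}\,dy\le\|D\psi\|\frac{(z-s)^2}{s(1-s)}.$$

The last step bounds the relative entropy of two Bernoulli laws by their $\chi^2$ divergence. Setting $z=Z_s$ and taking expectations yields $\|\psi-V\psi\|\le(1-\tau_1)\|D\psi\|$. Using $DVf=DV(f-\psi)+VD\psi$ and Lemma 3, we obtain

$$\|f-Vf\|\le2\|f-\psi\|+(1-\tau_1)\|D\psi\|,\qquad \|DVf\|\le2m^2\|f-\psi\|+\|D\psi\|.$$

Together with (2), this proves part 2. Finally, since $1-s=(1+\ell_1)/2$,

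$$\int_0^1(g-Vg)=\int_0^1(1-s)(g'-Ag')=\frac{1-\tau_1}{2}\int_0^1\ell_1g'\le\frac{1-\tau_1}2 .\qquad∎$$

The next lemma controls the range of the estimator. A bound with an exponential factor of the same form appears in [13]. Here the prefactor is of the order of the approximation error, which is what makes our constants uniform in $n$.

**Lemma 6.** Let $2\le m\le n/2$ and $P=\sum_ju_jb_{n,j}\in\Pi_m$. Then every $u_j$ is within distance $\frac12m^{-2}\|DP\|\,e^{4m^2/n}$ of the interval $P([0,1])$.

*Proof.* Let $X_j\sim{\rm Beta}(j,n-j)$, with $X_0=0$ and $X_n=1$. Define $\mathcal Uf=\sum_j\mathbb E[f(X_j)]\,b_{n,j}$. This operator fixes affine functions and preserves endpoint values. Since $\mathbb EX_j^q=\prod_{i=0}^{q-1}\frac{j+i}{n+i}$, it maps $\Pi_q$ into itself for $q\le m$, and multiplies the leading coefficient by

$$\sigma_q=\prod_{i=0}^{q-1}\frac{n-i}{n+i}=\prod_{l\ge n}\Big(1-\frac{q(q-1)}{l(l+1)}\Big).$$

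The second product telescopes because its $l$-th numerator is $(l+1-q)(l+q)$.

On polynomials vanishing at both endpoints, $\mathcal Uf=\sum_{0<j<n}c_j\langle f,b_{n,j}\rangle b_{n,j}$ for constants $c_j$. So $\mathcal U$ is symmetric there. It preserves each space ${\rm span}(\phi_2,\dots,\phi_q)$, and orthogonality gives $\mathcal U\phi_q=\sigma_q\phi_q$. Therefore $\mathcal U^{-1}=\Phi(D)$ on $\Pi_m$, where

$$\Phi(z)=\prod_{l\ge n}\Big(1-\frac z{l(l+1)}\Big)^{-1}=1+\sum_{i\ge1}\Phi_iz^i,\qquad\Phi_i\ge0 .$$

Since $2m^2\le n^2/2$ and $(1-y)^{-1}\le e^{2y}$ on $[0,1/2]$, we have $\Phi(2m^2)\le e^{4m^2/n}$. By Lemma 3, the polynomial $\tilde P=\Phi(D)P$ satisfies

$$\|\tilde P-P\|\le\sum_{i\ge1}\Phi_i(2m^2)^{i-1}\|DP\|\le\frac{\|DP\|}{2m^2}e^{4m^2/n}.$$

Finally, $\mathcal U\tilde P=P$ means that $u_j=\mathbb E\tilde P(X_j)$. ∎

**Theorem 1.** Let Assumption 1 hold, let $\rho=\rho_g$ and $\gamma\in(0,1)$, and put $\Lambda=d^{3/2}\ln^6(dT/\gamma)$. Against arbitrary opponents, with probability at least $1-\gamma$, Algorithm 1 satisfies

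$$R(T)\lesssim\sum_{t=1}^T\kappa_g(k_t)+\Lambda\sqrt T+\Lambda^2T^{1/4}.\tag{3}$$

If $g=g_\alpha$ and Assumption 4 also holds, then on the same event

$$R(T)\lesssim(1+\lambda)\sum_{t=1}^Tk_t^{-2}+\Lambda\sqrt T+\alpha^{-1}\Lambda^2T^{1/4}.\tag{4}$$

*Proof.* Put $\kappa_t=\kappa_g(k_t)\le1$ and $C_t(x)=\rho_{P_t}[J(x,w_t,\xi)]$. By Lemmas 1 and 5, $C_t$ is convex with values in $[0,1]$. Since $m_t\ge k_t/12$, Lemma 5 also gives

$$0\le C(x,w_t)-C_t(x)\lesssim\kappa_t.\tag{5}$$

If $m_t=1$, then $P_t(s)=s$ and $\Delta_t=0$. Otherwise $m_t\le n_t/2$ and $4m_t^2/n_t\le\frac19\ln T$, so Lemmas 5 and 6 give $\Delta_t\lesssim T^{1/8}\kappa_t$. Hence $B_t\lesssim1+T^{1/8}\kappa_t$, and the number of copies of $\mathcal A$ is $\lesssim\ln T$.

Let $N_t(y)$ count the samples of episode $t$ that exceed $y$. Since $u_{t,0}=0$,

$$\hat C_t=\int_0^1u_{t,N_t(y)}\,dy\in[-\Delta_t,1+\Delta_t].\tag{6}$$

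Given the past and $(x_t,w_t)$, the count $N_t(y)$ is binomial with success probability $\mathbb P\{J(x_t,w_t,\xi)>y\}$. So $\hat C_t$ has conditional mean $C_t(x_t)$.

Lemma 2 thus applies to each copy, with the convex losses $(C_t+\Delta_t)/B_t$. By a union bound and the Cauchy–Schwarz inequality, with probability at least $1-\gamma$ and for all $x$,

$$\sum_t\big(C_t(x_t)-C_t(x)\big)\lesssim\frac{\Lambda}{\sqrt{\ln T}}\sum_BB\sqrt{T_B}\lesssim\Lambda\Big(\sum_tB_t^2\Big)^{1/2}\lesssim\Lambda\sqrt T+\Lambda T^{1/8}\Big(\sum_t\kappa_t^2\Big)^{1/2}.\tag{7}$$

The last term is at most $\sum_t\kappa_t+\Lambda^2T^{1/4}$. Together with (5), this proves (3).

Under Assumption 4, let $Q$ be the quantile function of $J(x,w_t,\xi)$. The function $g-P_t$ is nonnegative and vanishes at both endpoints. The substitution $y=Q(u)$ and Lemma 5 give

$$C(x,w_t)-C_t(x)=\int_0^1(g-P_t)(1-u)\,Q'(u)\,du\lesssim\lambda k_t^{-2}.$$

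By Lemma 4, $\kappa_t^2\lesssim1/(\alpha k_t^2)$. The last term of (7) is then $\lesssim\sum_tk_t^{-2}+\alpha^{-1}\Lambda^2T^{1/4}$, which proves (4). ∎

Taking $\gamma=1/T$ gives the same bounds in expectation.

## V. Lower Bounds

We construct two opponents that generate almost the same observations but call for opposite actions.

Let $z:\mathcal X\to[0,1]$ be the affine surjection obtained by projecting onto a diameter of $\mathcal X$. For a law $\mu$ on $[0,1]$ with quantile function $Q_\mu$, a number $c\in[0,1]$, and $\xi$ uniform on $[0,1]$, define

$$J(x,(\mu,c),\xi)=\frac{1+z(x)}2Q_\mu(\xi)+\frac{1-z(x)}2c.\tag{8}$$

A *prior* is a finitely supported distribution $\pi$ over laws on $[0,1]$. We write $M_n(\pi)=\int\mu^{\otimes n}\,d\pi(\mu)$.

**Lemma 7.** Let $\rho$ be law-invariant and coherent. Let $\pi_{t,0},\pi_{t,1}$ be priors with $\int\rho\,d(\pi_{t,1}-\pi_{t,0})=2\varepsilon_t\ge0$, and put $c_t=\frac12\int\rho\,d(\pi_{t,0}+\pi_{t,1})$. Suppose that the two product laws $\bigotimes_tM_{n_t}(\pi_{t,i})$, $i=0,1$, are within total variation distance $1/2$. Then, for every algorithm, some oblivious opponent in the game (8) forces $\mathbb ER(T)\ge\frac18\sum_t\varepsilon_t$.

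*Proof.* Opponent $i$ plays $w_t=(\mu_t,c_t)$ with independent $\mu_t\sim\pi_{t,i}$. By coherence,

$$C(x,w_t)=\tfrac12(\rho(\mu_t)+c_t)+\tfrac12z(x)(\rho(\mu_t)-c_t).$$

The action $x_t$ is independent of $\mu_t$. Comparing with $z=0$ when $i=1$, and with $z=1$ when $i=0$, gives

$$\mathbb E_1R(T)+\mathbb E_0R(T)\ge\tfrac12\sum_t\varepsilon_t\big(1+\mathbb E_1z(x_t)-\mathbb E_0z(x_t)\big).$$

The actions are functions of the agent's own randomness and of the variables $Q_{\mu_t}(\xi_{t,j})$. The joint law of these variables is the product law in the statement. Each bracket is therefore at least $1/2$. ∎

**Lemma 8.** Let $K=\min\{n,\lceil9\sqrt{n\ln T}\rceil\}$. If two distributions of $p\in[0,1]$ have the same first $K$ moments, then the corresponding mixtures of ${\rm Bin}(n,p)$ are within total variation distance $1/(2T)$.

*Proof.* If $K=n$, the mixtures coincide. Otherwise, the probability of any event is a polynomial $f=\sum_ja_jb_{n,j}$ with $a_j\in\{0,1\}$. Its two averages differ by at most $2E_K(f)$.

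Let $F(\theta)=f(\sin^2(\theta/2))$. For complex $\theta$,

$$|F(\theta)|\le\big(|\sin(\theta/2)|^2+|\cos(\theta/2)|^2\big)^n=\cosh^n({\rm Im}\,\theta)\le e^{n({\rm Im}\,\theta)^2/2}.$$

Cauchy's estimate on circles of radius $\sqrt{r/n}$ gives $|F^{(r)}|\le(enr)^{r/2}$ on the real line. By the Jackson–Favard theorem [26], some trigonometric polynomial of degree $K$ approximates $F$ within $\frac\pi2K^{-r}\sup|F^{(r)}|$. It can be taken even, and is then a polynomial of degree $K$ in $\sin^2(\theta/2)$. Thus

$$2E_K(f)\le\pi(enr/K^2)^{r/2}.$$

Take $r=\lceil\ln(2\pi T)\rceil\le4\ln T$. Then $K^2\ge81n\ln T\ge e^3nr$, and the bound is at most $\pi e^{-r}\le1/(2T)$. ∎

We also need an estimate for the best approximant $P\in\Pi_K$ of an absolutely continuous function $f$. Since $\|P-V_Kf\|\le2\|f-V_Kf\|$, Lemmas 3 and 5 give, for a universal constant $c_1$,

$$\|DP\|\le c_1K^2\kappa_f(K).\tag{9}$$

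Call a distortion *rough* if there are $A_0\ge1$ and $\nu<2$ such that $\kappa_g(k)\le A_0L^\nu\kappa_g(Lk)$ for all $k,L\ge1$. By Lemma 4, every $g_\alpha$ is rough, with $\nu=1$ and a universal $A_0$.

**Theorem 2.** Let $\rho=\rho_g$ and $K_t=\min\{n_t,\lceil9\sqrt{n_t\ln T}\rceil\}$.

1. For every distortion, $R^*_{\rm obl}(T)\gtrsim\sqrt T+\sum_tE_{K_t}(g)$.
2. If $g$ is rough, there is a two-agent game in which every algorithm suffers
$$\mathbb ER(T)\ge c(A_0,\nu)\sum_t\kappa_g(k_t)$$
against some oblivious opponent, where $c(A_0,\nu)>0$. The game satisfies Assumptions 1–3 with $L_0=4+1/{\rm diam}\,\mathcal X$ and $C_0=6L_0$. The set $\mathcal W$ is the unit ball of dimension $\lceil\log_2(3\sum_tn_t)\rceil$.

*Proof.* Fix laws $\mu^0,\mu^1$, and put $\mu_p=(1-p)\mu^0+p\mu^1$ and $G(p)=\rho_g(\mu_p)$. For each $t$, apply Lemma 3 to $G$ with $K=K_t$ to obtain two distributions of $p$. A sample from $\mu_p^{\otimes n}$ can be generated from a ${\rm Bin}(n,p)$ variable without knowing $p$. By Lemma 8, the total variation distances sum to at most $1/2$ over the episodes. Lemma 7 gives

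$$\mathbb ER(T)\ge\tfrac18\sum_tE_{K_t}(G).\tag{10}$$

*Part 1.* Take point masses at $0$ and $1$, so that $G=g$. For the term $\sqrt T$, use the cost $(1+wz(x))/2$ with independent random signs $w_t$. Its expected regret is $\frac12\mathbb E(-\sum_tw_t)_+\gtrsim\sqrt T$.

*Part 2.* Let $\mu^0$ and $\mu^1$ be uniform on $[0,1/3]$ and $[2/3,1]$. If $S_p$ is the survival function of $\mu_p$, then $G(p)=\int_0^1g(S_p(y))\,dy$. We claim that for all integers $K\ge1$ and a universal $c_2>0$,

$$c_2\kappa_g(K)\le\kappa_G(K)\le\kappa_g(K).\tag{11}$$

For the upper bound, associate with each $\psi$ the function $\bar\psi(p)=\int\psi(S_p(y))\,dy$. Then $\|G-\bar\psi\|\le\|g-\psi\|$. The inequality $p(1-p)(S_1-S_0)^2\le S_p(1-S_p)$ gives $\|D\bar\psi\|\le\|D\psi\|$.

For the lower bound, note that $S_p=p$ on the middle third, so $G-g/3$ is concave. Part 1 of Lemma 5 gives

$$0\le g-V_Kg\le3(G-V_KG),\qquad0\le DV_Kg\le3DV_KG.$$

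Using $V_Kg$ in the definition of $\kappa_g(K)$ and applying part 2 of Lemma 5 to $G$ proves (11).

Using the best approximant of $G$ in the definition of $\kappa_G(LK)$, we get from (9) that $\kappa_G(LK)\le E_K(G)+c_1L^{-2}\kappa_G(K)$. For integers $L\ge1$, roughness and (11) then give

$$E_K(G)\ge\big(c_2A_0^{-1}L^{-\nu}-c_1L^{-2}\big)\kappa_g(K).$$

Fix $L=L(A_0,\nu)$ so that the bracket is positive. Since $K_t\le10k_t$, we have $\kappa_g(K_t)\ge\kappa_g(k_t)/100$. The regret bound follows from (10).

It remains to satisfy Assumptions 2 and 3. The two opponents use at most $\sum_t(K_t+2)\le3\sum_tn_t$ pairs $(\mu,c)$. Let $J_l(x,\xi)$ be the corresponding costs (8). By a volume argument, the stated ball contains that many points $w^l$ at mutual distances at least $1/2$. Define

$$J(x,w,\xi)=\xi+\sum_l\big(1-4|w-w^l|\big)_+\big(J_l(x,\xi)-\xi\big).$$

At most one term of the sum is nonzero, and $J=J_l$ at $w^l$. This cost is $[0,1]$-valued, affine in $x$, and $L_0$-Lipschitz in $(x,w)$. Each $\mu_p$ has density at most $3$, so $J$ increases in $\xi$ with slope at least $1/6$. Its law therefore has density at most $6$, which gives Assumption 3 with $C_0=6L_0$. ∎

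Theorems 1 and 2 and Lemma 4 give the main result.

**Corollary 1.** For CVaR at any level $\alpha\in(0,1]$ and any sampling schedule, put

$$\Psi=\sum_{t=1}^T\min\Big\{1-\alpha,\ \frac{\sqrt{(1-\alpha)/\alpha}}{\min\{n_t,\sqrt{n_t\ln T}\}}\Big\}.$$

Then, with $\Lambda=d^{3/2}\ln^6(dT)$,

$$\Psi+\sqrt T\ \lesssim\ R^*(T)\ \lesssim\ \Psi+\Lambda\sqrt T+\Lambda^2T^{1/4}.$$

The next theorem shows that the leading term of (4) is optimal. It also shows that, for fixed $\alpha$ and $n_t=n$, restricting the opponent to a scalar action reduces the lower bound by at most a factor of order $\ln T$.

**Theorem 3.** Consider CVaR at level $\alpha\in(0,1)$. Suppose that $n_t\le n$ for all $t$, and put $\zeta=\min\{n,\ln T\}$. There are two games with $\mathcal W=[-1,1]$, satisfying Assumptions 1–3 with the constants of Theorem 2, in which every algorithm suffers, respectively,

$$\mathbb ER(T)\gtrsim\frac{(1-\alpha)T}{\sqrt n\,\zeta^{3/2}}\qquad\text{and}\qquad\mathbb ER(T)\gtrsim\frac{(1-\alpha)T}{n\zeta}$$

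against some oblivious opponent. The second game also satisfies Assumption 4 with $\lambda=1/(\alpha(1-\alpha))$.

*Proof.* We may give the agent $n$ samples in every episode. Put $v=\alpha(1-\alpha)$ and $h=\frac v6\sqrt{\zeta/n}$, and fix $\theta\in[6h,v]$. Let $a_-=1-\alpha-\theta/6$ and $a_+=\alpha-\theta/3$. Both are at least $2v/3$.

*The game.* For $p\in[-1,1]$, let $\mu_p$ be uniform on each of the following intervals, with the masses shown.

| Interval | $[0,\frac13]$ | $[\frac13,\frac12]$ | $[\frac12,\frac23]$ | $[\frac23,1]$ |
|---|---|---|---|---|
| Mass | $a_--hp$ | $\theta/6$ | $\theta/3$ | $a_++hp$ |

The density lies in $[\theta,3]$, and the distribution function is $h$-Lipschitz in $p$. Hence $Q_{\mu_p}(\xi)$ is $(h/\theta)$-Lipschitz in $p$ and $(1/\theta)$-Lipschitz in $\xi$. The game (8), with $w=p$ and a constant $c$, therefore satisfies Assumptions 1–4 with $\lambda=1/\theta$.

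*The risk.* The survival function satisfies $S_p(1/2)=\alpha+hp$, and it crosses $\alpha$ inside $[1/3,2/3]$. The CVaR $G(p)$ of $\mu_p$ thus satisfies

$$\alpha G(p)=\int_0^1\min\{\alpha,S_p\}=\frac\alpha2+\int_{1/2}^1S_p-\frac{h^2p_+^2}{4\theta}-\frac{h^2p_-^2}{2\theta}.$$

So $G$ is a quadratic polynomial plus $h^2p_+^2/(4\alpha\theta)$.

We check the classical estimate $E_K(f)\gtrsim K^{-2}$ for $f(s)=(s-\frac12)_+^2$. Mollification gives $\kappa_f(K)\le K^{-2}$. By (9), the best approximant $P$ has $|P''|\lesssim1$ on $[1/8,7/8]$. Bernstein's inequality gives $|P'''|\le c_3K$ on $[1/4,3/4]$, for a universal $c_3\ge4$. Take $\eta=1/(2c_3K)$. The second differences with step $\eta$ centered at $\frac12\pm\eta$ differ by $2\eta^2$ for $f$, and by at most $2c_3K\eta^3=\eta^2$ for $P$. Hence $8E_K(f)\ge\eta^2$.

It follows that the best approximation error of $G$ on $[-1,1]$ by polynomials of degree $K$ is $\gtrsim h^2/(\alpha\theta K^2)$.

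*The observations.* Let $K=\min\{n,\lceil\log_2(4T^2)\rceil\}\le6\zeta$, and take the priors of Lemma 3 for $G$ on $[-1,1]$. The probability of an event under $\mu_p^{\otimes n}$ is a polynomial $F(p)$ of degree at most $n$. So if $K=n$, the two mixtures coincide.

Otherwise, use $|a+y|\le a+{\rm Re}\,y+|y|^2/(2a)$ for $a>0$ and complex $y$. On the circle $|p|=2$ it gives

$$|F(p)|\le\big(|a_--hp|+|a_++hp|+\theta/2\big)^n\le e^{6nh^2/v}\le T.$$

The Taylor polynomial of $F$ of degree $K$ thus has error at most $2^{-K}T\le1/(4T)$ on $[-1,1]$. The mixtures are therefore within total variation distance $1/(2T)$.

Lemma 7 gives $\mathbb ER(T)\gtrsim Th^2/(\alpha\theta\zeta^2)$. The choices $\theta=6h$ and $\theta=v$ give the two claims. ∎

## VI. General Coherent Risk Measures

In this section $n_t=n$ for all $t$, and $\rho$ is any law-invariant coherent risk measure. With the Hellinger distance $H^2(M,M')=\int(\sqrt{dM}-\sqrt{dM'})^2$, define

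$$\omega_n(\delta)=\sup\Big\{\Big|\int\rho\,d(\pi-\pi')\Big|:\ H\big(M_n(\pi),M_n(\pi')\big)\le\delta\Big\},$$

where the supremum is over priors. We use the following result of Lattimore.

**Lemma 9 ([22, Theorem 3]).** Let $\mathcal K\subset\mathbb R^d$ be a convex body containing a unit ball, and put $\epsilon=1/((T+1)\,{\rm diam}^2\mathcal K)$. Let $\mathcal F$ be the class of $T$-Lipschitz, $\epsilon$-strongly convex functions $\mathcal K\to[0,1]$. For every $\bar f\in\mathcal F$ and every finitely supported random $f\in\mathcal F$, there is a random point $X\in\mathcal K$, independent of $f$, such that

$$\mathbb E\bar f(X)-\mathbb E\min f\le\frac1T+\sqrt{\beta\,\mathbb E(\bar f(X)-f(X))^2},\qquad\beta\lesssim d^4\ln(Td/\epsilon).$$

**Theorem 4.** For every law-invariant coherent $\rho$,

$$T\omega_n(T^{-1/2})\ \lesssim\ R^*_{\rm obl}(T)\ \lesssim\ d^{5/2}\ln(dT)\ T\omega_n(T^{-1/2}).$$

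*Proof.* Let $\pi,\pi'$ be priors whose mixtures $M,M'$ are at Hellinger distance $H$. For $0<\eta\le1$, replace them by $\frac{1\pm\eta}2\pi+\frac{1\mp\eta}2\pi'$. This multiplies the gap in risk by $\eta$. The new squared distance is at most $\eta^2\int\frac{(dM-dM')^2}{dM+dM'}\le2\eta^2H^2$. Hence, for every $\delta>0$,

$$\Big|\int\rho\,d(\pi-\pi')\Big|\le\omega_n(\delta)\max\{1,\sqrt2H/\delta\}.\tag{12}$$

Write $\omega=\omega_n(T^{-1/2})$. Applying (12) to the deterministic costs $0$ and $1$ gives $\omega\gtrsim T^{-1/2}$.

*Lower bound.* By (12), there are priors with $H\le\frac12T^{-1/2}$ and risk gap $\gtrsim\omega$. The squared Hellinger distance is subadditive on products, and total variation is at most $H$. So Lemma 7 applies and gives the claim.

*Upper bound.* By John's theorem, we may assume that $\mathcal X$ lies between the centered balls of radii $2$ and $2d$. Let $\mathcal K=(1-1/T)\mathcal X$. Every convex $f:\mathcal X\to[0,1]$ is $T/2$-Lipschitz on $\mathcal K$, and $(f+\epsilon|x|^2)/2\in\mathcal F$.

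Let $\mathcal N$ be a $T^{-2}$-net of $\mathcal K$ with $\ln|\mathcal N|\lesssim d\ln(dT)$. Restricting the comparator to $\mathcal N$ changes the regret by at most $2$. Apply Lemma 9 to the modified functions and round $X$ to $\mathcal N$. For convex $\bar f,f:\mathcal X\to[0,1]$, with $f$ random and finitely supported, this gives an independent $X\in\mathcal N$ such that

$$\mathbb E\bar f(X)-\mathbb E\min_{\mathcal K}f\lesssim d^2\sqrt{\ln(dT)}\,\Big(\frac1T+\sqrt{\mathbb E(\bar f(X)-f(X))^2}\Big).\tag{13}$$

Let the agent play in $\mathcal N$ and round its samples down to multiples of $1/T$. Rounding changes any risk by at most $1/T$. The agent now has finitely many deterministic policies. By the minimax theorem, it suffices to bound the Bayesian regret under every finitely supported distribution over games and opponent sequences.

Let $X^*$ be the best point of $\mathcal N$ in hindsight. Condition on the history before episode $t$, and put

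$$\bar f=\mathbb E[C(\cdot,w_t)],\qquad f=\mathbb E[C(\cdot,w_t)\mid X^*].$$

The agent draws $x_t$, with fresh randomness, from the law of $X$ in (13). Since $\mathbb EC(X^*,w_t)\ge\mathbb E\min_{\mathcal K}f$, its expected regret in this episode is at most the left side of (13).

For a fixed action $x$, the laws of the rounded samples with and without conditioning on $X^*$ both have the form $M_n(\pi)$. Let $H_x$ be their Hellinger distance. By (12),

$$|\bar f(x)-f(x)|\le2/T+\omega\big(1+\sqrt{2T}H_x\big).$$

Let $I_t$ be the mutual information between $X^*$ and the data of episode $t$, given the history. Relative entropy dominates $H^2$, so $\mathbb EH_{x_t}^2\le I_t$. The regret in episode $t$ is therefore $\lesssim d^2\sqrt{\ln(dT)}\,\omega\,(1+\sqrt{TI_t})$. The chain rule gives $\sum_t\mathbb EI_t\le\ln|\mathcal N|$, so $\sum_t\mathbb E\sqrt{TI_t}\le T\sqrt{\ln|\mathcal N|}$. Summing over $t$ completes the proof. ∎

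Theorem 4 also covers distortions that are not rough. Let $n\ge4$ and $m=\lfloor\sqrt n\rfloor$. By Lemmas 3 and 6, the best approximant of $g$ in $\Pi_m$ has coefficients $|u_j|\lesssim1$. The integral in (6) is then a bounded estimator of $\rho_g$ with bias at most $E_m(g)$, so $\omega_n(\delta)\lesssim E_m(g)+\delta$. Together with Theorem 2, this gives, for every distortion,

$$\sqrt T+TE_{\lceil9\sqrt{n\ln T}\rceil}(g)\ \lesssim\ R^*_{\rm obl}(T)\ \lesssim\ d^{5/2}\ln(dT)\big(\sqrt T+TE_{\lfloor\sqrt n\rfloor}(g)\big).$$

## VII. Examples

In this section the dimension and the risk measure are fixed, and $0<\alpha<1$.

*The schedule of [1], [2].* Let $n_t=\lceil b(T-t+1)^a\rceil$ with fixed $b>0$ and $0<a<1$. Corollary 1 gives

$$R^*(T)=\Theta\big(T^{1-a/2}/\sqrt{\ln T}\big).$$

If all agents run Algorithm 1, each has regret at most of this order, compared with $\tilde O(T^{1-a/4})$ in [1]. By Theorem 3, the exponent is optimal against arbitrary opponents even in two-agent games with scalar actions.

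*The Cournot game.* In the example of [1], each cost is uniformly distributed on an interval, so Assumption 4 holds. Since $k_t^{-2}\le n_t^{-2}+(n_t\ln T)^{-1}$, the bound (4) becomes $O(T^{1-a}/\ln T)+\tilde O(\sqrt T)$. This is $\tilde O(\sqrt T)$ once $a\ge1/2$.

*When no-regret learning is possible.* We have $1/n_t\le1/k_t\le1/\sqrt{n_t}$. By Corollary 1, CVaR regret can be made sublinear if and only if $\frac1T\sum_t1/n_t\to0$.

For a fixed sample size $n$, spectral risk measures obey a dichotomy. If $g\in\Pi_n$, running Algorithm 1 with $P_t=g$ gives regret $\tilde O(\sqrt T)$. Otherwise $E_n(g)>0$, and the minimax regret is linear by Theorem 2.

*Proportional hazards.* Let $g(s)=s^\beta$ with $0<\beta<1$. Then $\kappa_g(k)=\Theta(k^{-2\beta})$. For the upper bound, take $\psi(s)=(s+k^{-2})^\beta$. For the lower bound, take a second difference at $k^{-2}/2$ with step $k^{-2}/4$. So $g$ is rough, and the minimax regret is $\Theta(\sum_tk_t^{-2\beta})$ up to an additive $\tilde O(\sqrt T)$.

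## VIII. Conclusion

We determined the minimax CVaR regret of online convex games with bandit feedback, for every risk level and sampling schedule, up to universal constants and an additive $\tilde O(\sqrt T)$ term. Over $T$ episodes, $n$ samples per episode resolve the distortion to polynomial degree $\min\{n,\sqrt{n\ln T}\}$. A signed combination of order statistics attains this resolution, and no reuse of past samples exceeds it.

The lower bounds concern arbitrary opponents. They do not apply when all agents are assumed to follow a common protocol. Under Assumptions 2 and 3 with an opponent of fixed dimension, our bounds for fixed $\alpha$ differ by a factor $\min\{n,\ln T\}$, and we leave that factor open.
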